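\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\Li}{Li}

\title{The limits of subsampling scaling: which distributions collapse, and how well}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

When only part of a system is observed, one can try to recover its cluster-size distribution by rescaling the two axes of the observed one. We determine when this is possible. We consider binomial subsampling of distributions that are positive on all sizes $s\geq1$, and allow any vertical factor and any horizontal stretch that is continuous in the sampling probability. A collapse within a constant factor, over all sizes and sampling probabilities, exists for exactly two classes. One consists of power laws with exponential cutoff, up to bounded factors. The other is an explicit class with infinite mean, whose members need not have a power-law exponent. An exact collapse exists only for geometric, log-series and Sibuya distributions. For power laws with non-negative exponent and exponential cutoff, we find the smallest possible error in closed form. Finally, every subcritical Poisson branching process admits a collapse strictly better than the one p-scaling achieves for the critical process. This contradicts the proposal that subcritical avalanches cannot be collapsed by any ansatz.

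\section{Introduction}

A recording of a few neurons catches only some of the spikes in an avalanche. Likewise, a subnetwork contains only some of the links of a node, and an excerpt only some of the occurrences of a word. In each case the observed size distribution differs from the true one, and even a power law changes its shape~\cite{Stumpf}.

Levina and Priesemann proposed to undo this distortion by rescaling both axes~\cite{LP}; see~\cite{Review} for a later review. They derived an exact scaling for exponential distributions and an approximate one, p-scaling, for power laws. The latter leaves deviations at small sizes, which they named ``hairs''. They argued that subcritical avalanches admit no collapse, because their power-law part and their exponential tail would need different scalings. For other distributions, they suggested looking for an ansatz numerically. It is therefore natural to ask when such a search can succeed, and how far a better ansatz can reduce the hairs.

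Earlier work answers neighbouring questions. Wiuf and Stumpf characterized the parametric families that are closed under subsampling~\cite{Wiuf}. Examples are Fisher's log-series~\cite{Fisher} and the exponentially damped Sibuya distributions studied by Rossi~\cite{Rossi}. Members of a closed family, however, need not be rescalings of each other. The closest result to ours is due to Arratia, Liggett and Williamson~\cite{ALW}. They showed that Sibuya distributions are the only nontrivial ones whose positive part is preserved exactly by a \emph{vertical} rescaling. For word frequencies, a scaling of the same form as p-scaling has been debated~\cite{FontClos,Yan}, and it is known to be inexact at the smallest counts~\cite{Corral}. We know of no classification that allows a general horizontal rescaling or tolerates hairs.

Here we give such a classification for binomial subsampling and continuous horizontal stretches. We first identify all positive distributions that collapse with a bounded error, and then all that collapse exactly. Next we compute the optimal error for power laws with cutoff. Finally, we compare critical and subcritical branching processes.

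\section{Results}

\subsection{Mathematical subsampling and the error of a collapse}

Throughout, $P$ is a probability distribution on $\{0,1,2,\dots\}$ with $P(s)>0$ for every $s\geq1$. If each event is observed independently with probability $p$, the observed size has distribution
\[
P_p(k)=\sum_{n\geq k}P(n)\binom nk p^k(1-p)^{n-k}.
\]
Size zero plays no role in a collapse, and all formulas for $P(s)$ below refer to $s\geq1$.

Rescaled sizes are usually not integers, so the data points must be joined. We allow any monotone way of joining them. A \emph{curve} for $P_p$ is a function $f_p:[1,\infty)\to(0,\infty)$ that equals $P_p$ on the integers and is monotone on each interval $[k,k+1]$. We write $f=f_1$.

An \emph{ansatz} consists of a curve for each $p\in(0,1]$ and a continuous function $F:(0,1]\to(0,1]$ with $F(1)=1$. It represents a relation of the form used in~\cite{LP},
\begin{equation}\label{eq:ansatz}
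P(s)\approx A(p)\,P_p\big(F(p)s\big).
\end{equation}
The condition $F\leq1$ ensures that every observed size is compared with a size $s\geq1$ of the full system. The choice $F(p)=p$ is p-scaling.

Put $B=1/F$, and let $\osc$ denote supremum minus infimum. The \emph{error} of the ansatz is
\begin{equation}\label{eq:error}
w=\sup_{0<p\leq1}\ \osc_{x\geq1}\ \ln\frac{f_p(x)}{f(B(p)x)}.
\end{equation}
With the best vertical factors $A(p)$, all rescaled curves lie in a band of height $w$ around $f$ on a logarithmic plot. We say that $P$ \emph{collapses} if some ansatz has $w<\infty$, and that it collapses \emph{exactly} if some ansatz has $w=0$.

\subsection{Which distributions collapse}

For $\lambda\geq0$, define
\begin{equation}\label{eq:params}
\lambda_p=\ln\Big(1+\frac{e^\lambda-1}{p}\Big),\qquad q=1-e^{-\lambda}(1-p).
\end{equation}
The first quantity is the decay rate of a subsampled exponential~\cite{LP}. We write $a\asymp b$ if $a/b$ stays between two positive constants.

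\begin{theorem}\label{thm:class}
The distribution $P$ collapses if and only if it satisfies one of the following conditions.
\begin{itemize}
\item[\rm(E)] $P(s)\asymp s^{-\gamma}e^{-\lambda s}$ for some $\lambda>0$ and $\gamma\in\mathbb R$.
\item[\rm(H)] $P(s')\asymp P(s)$ for $s\leq s'\leq2s$, and $\sum_{n\leq s}nP(n)\leq Cs^2P(s)$ for some $C$ and all $s\geq1$.
\end{itemize}
In case {\rm(E)}, every ansatz with finite error has $F(p)=\lambda/\lambda_p$. In case {\rm(H)}, and only in that case, p-scaling has finite error.
\end{theorem}

Thus the two horizontal scalings of~\cite{LP} already suffice for every distribution that collapses. No ansatz collapses a Poisson distribution, a discretized lognormal, a stretched exponential, or a pure power law with exponent $\gamma\geq2$. Even $P(s)\propto e^{-\lambda s}/\ln(1+s)$ is excluded.

Condition (H) forces an infinite mean. Hence \emph{a distribution with finite mean collapses only if it is a power law times an exponential, up to bounded factors}. The exponent $\gamma$ is produced by the collapse, without any regularity assumption on $P$.

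With infinite mean, a collapse does not produce an exponent. Condition (H) holds for
\[
P(s)\propto\exp\Big(-\int_0^{\ln s}\gamma(u)\,du\Big)
\]
whenever $1.1\leq\gamma(u)\leq1.9$. If $\gamma(u)$ alternates between these two values on sufficiently rapidly growing intervals, then $\ln P(s)/\ln s$ has no limit.

\subsection{Collapse without hairs}

\begin{theorem}\label{thm:exact}
The distribution $P$ collapses exactly if and only if, on $s\geq1$, it is proportional to one of
\[
\theta^s\ \ \text{\rm(geometric)},\qquad
\frac{\theta^s}{s}\ \ \text{\rm(log-series)},\qquad
\frac{\Gamma(s-\alpha)}{s!}\ \ \text{\rm(Sibuya)},
\]
where $0<\theta<1$ and $0<\alpha<1$.
\end{theorem}

That these three families collapse follows from known formulas~\cite{LP,Fisher,ALW}. The new assertion is that the list is complete; the case $F\equiv1$ was settled in~\cite{ALW}. For example, negative binomial distributions form a closed family, but only its geometric members collapse exactly.

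\subsection{The best possible collapse of a power law}

In case (E), the proof leads to the scaling
\begin{equation}\label{eq:new}
P(s)\approx q^{1-\gamma}F^{\gamma}\,P_p(Fs),\qquad F=\lambda/\lambda_p.
\end{equation}
At $\gamma=0$ this is the exponential scaling of~\cite{LP}. As $\lambda\to0$ with $p$ fixed, it becomes p-scaling. Its error cannot be improved.

\begin{theorem}\label{thm:optimal}
Let $P(s)\propto s^{-\gamma}e^{-\lambda s}$.
\begin{itemize}
\item[\rm(a)] If $\gamma\geq0$ and $\lambda>0$, the minimum error over all ans\"atze is
\[
W(\gamma,\lambda)=\Big|\ln\Big[e^{\lambda}(1-e^{-\lambda})^{2-\gamma}\Li_{\gamma-1}(e^{-\lambda})\Big]\Big|,
\]
where $\Li_a(z)=\sum_{n\geq1}n^{-a}z^n$. It is attained with $F=\lambda/\lambda_p$.
\item[\rm(b)] For $\gamma\geq0$ different from $0$ and $1$, the function $W(\gamma,\cdot)$ decreases strictly to zero. Its limit as $\lambda\downarrow0$ is $|\ln\Gamma(2-\gamma)|$ if $\gamma<2$, and infinite otherwise.
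\item[\rm(c)] If $\lambda=0$ and $1<\gamma<2$, the minimum error over all ans\"atze with $\inf F=0$ is $\ln\Gamma(2-\gamma)$. It is attained by p-scaling.
\end{itemize}
\end{theorem}

The polylogarithm is the one that describes the hair at size one in~\cite{LP}. Here it gives a lower bound for every ansatz. By part (b), a stronger cutoff makes the optimal collapse better.

\subsection{Critical versus subcritical branching}

A branching process with Poisson offspring of mean $\sigma\in(0,1]$ has the avalanche-size distribution
\begin{equation}\label{eq:borel}
P(s)=e^{-\sigma s}(\sigma s)^{s-1}/s!.
\end{equation}
This is the infinite-size limit of the fully connected branching model in~\cite{LP}.

\begin{theorem}\label{thm:branch}
Let $P$ be given by Eq.~\ref{eq:borel}. For $\sigma=1$, the minimum error over all ans\"atze with $\inf F=0$ is $\ln\sqrt\pi$, and p-scaling attains it. For $\sigma<1$, put $\lambda=\sigma-1-\ln\sigma$. Then an ansatz with $F=\lambda/\lambda_p$ has error at most
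\[
\ln\sqrt\pi-\tfrac14\sqrt{1-e^{-\lambda}}.
\]
\end{theorem}

Hence any tolerance on $w$ that accepts the p-scaling of the critical process also accepts a collapse of every subcritical one. The conflict between head and tail described in~\cite{LP} disappears because stretching a power law only multiplies it by a constant. The horizontal factor can be devoted to the tail, and the vertical factor then corrects the head.

\section{Discussion}

Our results confirm one part of the criticality test in~\cite{LP} and correct another. Under binomial subsampling, p-scaling does separate critical from subcritical Poisson branching, since its error is finite only for the former. The existence of \emph{some} collapse does not separate them. A test must therefore examine how the horizontal factor depends on $p$. With an exponential cutoff, that factor necessarily behaves like $\lambda/\ln(1/p)$ for small $p$.

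The exponent $2$, which serves as a reference slope for the neural cultures in~\cite{LP}, is where pure power laws cease to collapse. The failure sets in slowly, since $W(2,\lambda)\sim\ln\ln(1/\lambda)$ as $\lambda\downarrow0$. It is thus compatible with a good collapse over a finite range.

Our error measures the worst deviation over all sizes and sampling probabilities. The theorems do not classify collapses of the tails alone, or collapses over a restricted range of $p$. They also leave open correlated sampling and transformations of the size axis other than stretches.

\section{Methods}

All results are analytical, and complete proofs are given in the Supplementary Information. For exponential tails, we show that a collapse makes the normalized binomial moments approximately multiplicative. The passage from there to a power law adapts Hyers' stability argument~\cite{Hyers} and the digit argument for Erd\H{o}s' characterization of the logarithm among additive functions~\cite{Erdos}. For heavier tails we use local binomial estimates and a differential identity in $p$, a version of which appears in~\cite{ALW}. Conditions of type (H) belong to the theory of O-regular variation~\cite{BGT}. For exact collapse, we study the analytic changes of variable that preserve the singularity of the generating function.

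\section{Supplementary Information}

We first collect some identities, and then prove the four theorems in order. Constants $c,C>0$, including those hidden in $\asymp$, may depend on $P$ and on the ansatz. They may change from line to line.

\subsection{Basic identities}

Let $G(z)=\sum_nP(n)z^n$. The generating function of $P_p$ is $G(1-p+pz)$. For any non-negative sequence $Q$, put
\[
T_qQ(k)=\sum_{n\geq k}Q(n)\binom nkq^k(1-q)^{n-k}.
\]
These operators preserve inequalities and satisfy $T_qT_{q'}=T_{qq'}$. If $P(n)=e^{-\lambda n}Q(n)$, then Eq.~\ref{eq:params} gives $e^{-\lambda}p=e^{-\lambda_p}q$, and hence
\begin{equation}\label{eq:tilt}
P_p(k)=e^{-\lambda_pk}\,T_qQ(k).
\end{equation}
For damped Sibuya distributions, this change of parameters appears in~\cite{Rossi}.

\paragraph{A probabilistic representation.}
Let $N=N_{k,q}$ be the time of the $k$th success in independent trials with success probability $q$, and let $Y=Y_{k,q}=qN/k$. Since $k\binom nk=n\binom{n-1}{k-1}$, we have $kT_qQ(k)=\E[NQ(N)]$. For $Q(n)=n^{-\gamma}h(n)$ this reads
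\begin{equation}\label{eq:rep}
T_qQ(k)=q^{\gamma-1}k^{-\gamma}\,\E\big[Y^{1-\gamma}h(N)\big].
\end{equation}
The variable $Y$ is an average of $k$ independent copies of $Y_{1,q}$. It satisfies $Y\geq q$ and has mean $1$ and variance $(1-q)/k$. For each positive integer $j$, we have $\E Y^j\leq j!$ and $\E|Y-1|^j=O(k^{-j/2})$.

Fix $q_*>0$. For every real $a$, both $\E Y^a$ and $\E Y^{-a}$ are bounded over $q\in[q_*,1]$ and $k\geq1$, and their product is at least one. Therefore
\begin{equation}\label{eq:power}
Q(n)\asymp n^{-\gamma}\quad\Longrightarrow\quad T_qQ(k)\asymp k^{-\gamma}\qquad(q_*\leq q\leq1,\ k\geq1).
\end{equation}
For fixed $q$, Taylor expansion around $Y=1$ gives
\begin{equation}\label{eq:taylor}
\E Y^{1-\gamma}=1+\frac{\gamma(\gamma-1)(1-q)}{2k}+O(k^{-3/2}).
\end{equation}

\paragraph{Ratios of consecutive probabilities.}
Put $r_k(p)=(k+1)P_p(k+1)/P_p(k)$. Differentiating $P_p(k)=p^kG^{(k)}(1-p)/k!$ yields
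\begin{equation}\label{eq:ode}
p\,\partial_p\ln P_p(k)=k-r_k(p).
\end{equation}
For $p<1$, let $D_k(p)$ be the mean of $n$ under the weights $P(n)\binom nk(1-p)^n$. Passing from $k$ to $k+1$ multiplies the weights by an increasing function of $n$, so $D_{k+1}\geq D_k$. Also $D_k=k+(1-p)r_k/p$. Hence
\begin{equation}\label{eq:mono}
r_{k+1}(p)\geq r_k(p)-\frac{p}{1-p}.
\end{equation}

\paragraph{Integer stretches.}
Suppose that $\inf F=0$. By continuity, for each integer $m\geq1$ there is a $p_m$ with $B(p_m)=m$. Moreover $p_m\to0$, because $B$ is bounded on compact subsets of $(0,1]$. Whatever the curves are,
\begin{equation}\label{eq:integer}
\Big|\ln\frac{P_{p_m}(k)}{P_{p_m}(1)}-\ln\frac{P(mk)}{P(m)}\Big|\leq w\qquad(m,k\geq1).
\end{equation}

For upper bounds, the following observation reduces the problem to integer $x$.

\begin{lemma}\label{lem:curves}
Given $F$ and a strictly decreasing curve $f$, the other curves can be chosen so that the oscillation in Eq.~\ref{eq:error} equals the oscillation over integer $x$.
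\end{lemma}

\begin{proof}
On $[k,k+1]$, let $\ln f_p(x)$ be the affine function of $\ln f(B(p)x)$ with the prescribed end values. Then both $f_p(x)$ and $f_p(x)/f(B(p)x)$ are monotone on that interval.
\end{proof}

\subsection{Conditions (E) and (H) give a collapse}

Assume (E), and interpolate $\ln P_p$ linearly. Since $q\geq1-e^{-\lambda}$, Eqs.~\ref{eq:tilt} and~\ref{eq:power} give $f_p(x)\asymp x^{-\gamma}e^{-\lambda_px}$, uniformly in $p$ and $x$. With $B=\lambda_p/\lambda\geq1$ we obtain $f_p(x)/f(Bx)\asymp B^\gamma$, so the error is finite.

Assume (H), choose any curves, and put $g(x)=xf(x)$. Then $g(y)\asymp g(x)$ for $x\leq y\leq2x$, so $g(y)/g(x)$ is bounded by a constant times a fixed power of $\max(y/x,x/y)$. Let $x=k/p$ and $N=N_{k,p}=xY$. We claim that $\E g(N)\asymp g(x)$, uniformly in $k$ and $p$.

The Paley--Zygmund inequality gives $\Pr(Y\geq1/2)\geq1/8$, and Markov's inequality gives $\Pr(Y>16)\leq1/16$. This proves the lower bound. For the upper bound, the event $N\geq x/6$ contributes at most $Cg(x)$, by the moment bounds on $Y$. For $n<x/6$,
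\[
\Pr(N=n)\leq\frac kn\Big(\frac{en}{x}\Big)^k\leq\frac{ek2^{1-k}}{x}\leq\frac ex.
\]
These terms contribute at most $(e/x)\sum_{n\leq x}nP(n)\leq Cg(x)$, which proves the claim.

Since $kP_p(k)=\E g(N)$, we have $pP_p(k)\asymp f(k/p)$. Monotonicity between integers and the first part of (H) extend this to real $k\geq1$. Thus p-scaling has finite error.

\subsection{A collapse with a light tail forces (E)}\label{sec:light}

Assume that $w<\infty$ and that the radius of convergence of $G$ lies in $(1,\infty]$. The binomial moments $\mu_k=\sum_nP(n)\binom nk$ are then positive and finite, and $P_p(k)\sim\mu_kp^k$ as $p\to0$.

If $B$ were bounded, then $f(2B)/f(B)$ would be bounded away from zero. This is impossible, since $P_p(2)/P_p(1)\to0$. So Eq.~\ref{eq:integer} applies.

\paragraph{Step 1: approximate multiplicativity.}
Put $a_k=\ln(\mu_k/\mu_1)$ and $y_m=\ln p_m$. For fixed $k$ and $m\to\infty$,
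\[
\Big|\ln\frac{P(mk)}{P(m)}-(k-1)y_m-a_k\Big|\leq w+o(1).
\]
Apply this to the three ratios in
$\frac{P(mjk)}{P(m)}=\frac{P(mj)}{P(m)}\frac{P(mjk)}{P(mj)}$. We obtain
\[
\big|a_{jk}-a_j-a_k-(k-1)(y_{jm}-jy_m)\big|\leq3w+o(1).
\]
The case $k=2$ shows that $y_{jm}-jy_m$ is bounded in $m$. Let $\beta_j$ be one of its limit points. Then $\beta_1=0$, and
$|a_{jk}-a_j-a_k-(k-1)\beta_j|\leq3w$ for all $j,k$.

Exchanging $j$ and $k$ gives $|(k-1)\beta_j-(j-1)\beta_k|\leq6w$. Dividing by $k-1$ and letting $k\to\infty$, we find $\beta_j=(j-1)\beta$ for a single constant $\beta$. The sequence $\nu_k=a_k-(k-1)\beta$ therefore satisfies
\begin{equation}\label{eq:add}
|\nu_{jk}-\nu_j-\nu_k|\leq3w\qquad(j,k\geq1).
\end{equation}

\paragraph{Step 2: the increments $\delta_k=\nu_{k+1}-\nu_k$ tend to zero.}
The monotonicity of $D_k(p)$ also holds at $p=0$. It says that
\[
D_k(0)+1=(k+1)\big(1+e^{\beta+\delta_k}\big)
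\]
is non-decreasing in $k$. Hence for each $\varepsilon>0$ there is an $\eta>0$ such that
\begin{align*}
\delta_k\geq\varepsilon&\ \Longrightarrow\ \delta_j\geq\varepsilon/2\quad\text{for }k\leq j\leq(1+\eta)k,\\
\delta_k\leq-\varepsilon&\ \Longrightarrow\ \delta_j\leq-\varepsilon/2\quad\text{for }k/(1+\eta)\leq j\leq k.
\end{align*}
Since $\ln2/\ln3$ is irrational, the ratio of consecutive integers of the form $2^a3^b$ tends to one. For large $k$, each of the two intervals thus contains two such integers at distance at least $c_\eta k$. If $|\delta_k|\geq\varepsilon$, their $\nu$-values differ by at least $c_\eta\varepsilon k/2$. But Eq.~\ref{eq:add} shows that both values are $O(\ln k)$. Hence $|\delta_k|<\varepsilon$ for all large $k$.

\paragraph{Step 3: the exponent.}
Fix $m\geq2$. By Step 2 and Eq.~\ref{eq:add}, we have $|\nu_n-\nu_m-\nu_{\lfloor n/m\rfloor}|\leq3w+1$ for large $n$. Iteration gives
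\[
\limsup_{n\to\infty}\Big|\frac{\nu_n}{\ln n}-\frac{\nu_m}{\ln m}\Big|\leq\frac{3w+1}{\ln m}.
\]
As $m$ is arbitrary, $\nu_n/\ln n$ has a finite limit, which we call $-\gamma$. Equation~\ref{eq:add} also gives $|\nu_{k^n}-n\nu_k|\leq3wn$. Dividing by $n$ and passing to the limit,
\begin{equation}\label{eq:nu}
|\nu_k+\gamma\ln k|\leq3w\qquad(k\geq1).
\end{equation}

\paragraph{Step 4: the cutoff and the horizontal factor.}
We now know that $\mu_k\asymp k^{-\gamma}e^{\beta k}$. Since $G(1+t)=\sum_k\mu_kt^k$ for all $t\geq0$, the radius of convergence of $G$ is $e^\lambda:=1+e^{-\beta}$. The radius for $P_p$ is then $e^{\lambda_p}$. As curves are monotone between integers,
\[
\limsup_{x\to\infty}x^{-1}\ln f_p(x)=-\lambda_p.
\]
A finite error therefore forces $B(p)=\lambda_p/\lambda$.

\paragraph{Step 5: from moments to probabilities.}
Put
\[
Q(n)=e^{\lambda n}P(n),\qquad q_*=1-e^{-\lambda},\qquad q_m=q_*+e^{-\lambda}p_m.
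\]
Direct substitution gives $\mu_k=e^{\beta k}T_{q_*}Q(k)$, so $T_{q_*}Q(k)\asymp k^{-\gamma}$. The power series of $Q$ has radius one. For each $k$, the function $q\mapsto T_qQ(k)$ is thus positive and smooth on $(0,1]$.

Because $\lambda_{p_m}=m\lambda$, the exponentials cancel when Eq.~\ref{eq:tilt} is inserted into Eq.~\ref{eq:integer}:
\begin{equation}\label{eq:Q}
\Big|\ln\frac{T_{q_m}Q(k)}{T_{q_m}Q(1)}-\ln\frac{Q(mk)}{Q(m)}\Big|\leq w.
\end{equation}
Here $T_{q_m}Q(1)\asymp1$. By symmetry in $m$ and $k$,
\[
Q(m)\,T_{q_m}Q(k)\asymp Q(mk)\asymp Q(k)\,T_{q_k}Q(m).
\]
For fixed $m$, the last factor tends to $T_{q_*}Q(m)\asymp m^{-\gamma}$ as $k\to\infty$. So there is a $K=K(m)$ with
\[
m^\gamma Q(m)\,T_{q_m}Q(k)\asymp Q(k)\qquad(k\geq K),
\]
where the constants do not depend on $m$. Apply $T_{q_*}$ and evaluate at $K$, which involves only indices $k\geq K$. The operators commute, so
\[
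m^\gamma Q(m)\,T_{q_m}(T_{q_*}Q)(K)\asymp T_{q_*}Q(K).
\]
By Eq.~\ref{eq:power}, both transformed sequences are $\asymp K^{-\gamma}$, uniformly in $m$. Hence $Q(m)\asymp m^{-\gamma}$, which is (E).

\subsection{A collapse with a heavy tail forces (H)}

Assume that $w<\infty$ and that $G$ has radius of convergence one. We first prove
\begin{equation}\label{eq:doubling}
P(s')\asymp P(s)\qquad(s\leq s'\leq2s),
\end{equation}
distinguishing two cases.

\paragraph{Case 1: the ansatz is not p-scaling.}
The continuous function $\tau(p)=F(p)/p$ is non-constant on some compact interval $J\subset(0,1)$. Choose $p_0\in J$ with $\tau_0=\tau(p_0)$ in the interior of $\tau(J)$. Choose $\varepsilon,\delta>0$ so that $y/s'\in\tau(J)$ whenever $|y-\tau_0s|\leq\varepsilon s$ and $|s'-s|\leq\delta s$.

The ratio $P_p(1)/f(B(p))$ is bounded away from zero and infinity on $J$. Hence $P(s)\asymp f_p(F(p)s)$ for large $s$, uniformly in $p\in J$. The right side lies between two values $P_p(k)$ with $k/p=\tau(p)s+O(1)$. For these $k$, write $b(n)=\binom nkp^k(1-p)^{n-k}$. Stirling's formula gives the usual local bounds, uniformly on $J$:
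\begin{align*}
b(n)&\geq cs^{-1/2}&&\text{if }|n-k/p|\leq2\sqrt s,\\
b(n)&\leq Cs^{-1/2}e^{-c(n-k/p)^2/n}&&\text{if }n\geq k.
\end{align*}

Let $M_s$ be the largest $P$-mass of an interval $[y,y+\sqrt s]$ with $|y-\tau_0s|\leq\varepsilon s$. Use the upper bound at $p_0$, and sum over consecutive intervals of length $\sqrt s$. This gives
\[
P(s)\leq Cs^{-1/2}M_s+Ce^{-cs}.
\]
Now take a maximizing $y$ and any $s'$ with $|s'-s|\leq\delta s$. Choose $p\in J$ with $\tau(p)s'=y$. The lower bound, applied at $s'$, gives $P(s')\geq cs^{-1/2}M_s$. Thus there are fixed $C_1,c_1>0$ such that
\begin{equation}\label{eq:harnack}
P(s)\leq C_1\big(P(s')+e^{-c_1s}\big)\qquad(|s'-s|\leq\delta s,\ s\text{ large}).
\end{equation}

It remains to remove the exponential term. Call $s$ good if $P(s)\geq e^{-c_1s/2}$. There are arbitrarily large good $s$, because $G$ has radius one. For a large good $s$, Eq.~\ref{eq:harnack} gives $P(s')\geq e^{-c_1s/2}/(2C_1)$ throughout $[s,(1+\delta)s]$. In particular, $\lfloor(1+\delta)s\rfloor$ is good. By induction, $P(s)\geq e^{-c_1s/2}/(2C_1)$ for all large $s$. The exponential term in Eq.~\ref{eq:harnack} can therefore be absorbed into the left side. A bounded number of applications then gives Eq.~\ref{eq:doubling} for large $s$, and positivity of $P$ covers the remaining $s$.

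\paragraph{Case 2: the ansatz is p-scaling.}
For $x\geq1$ and $1\leq t\leq2$,
\begin{equation}\label{eq:head}
\frac{f(tx)}{f(x)}\asymp\frac{f_{1/x}(t)}{f_{1/x}(1)},
\end{equation}
and the right side lies between $1$ and $r_1(1/x)/2$. It is thus enough to show that $r_1\asymp1$ on $(0,1]$. Comparing both sides with $f(2j/p)/f(j/p)$ gives
\begin{equation}\label{eq:ratio}
P_p(2j)/P_p(j)\asymp r_1(p/j)\qquad(j\geq1).
\end{equation}

We begin with the upper bound. For $p\leq1/2$ and $r_1(p)\geq2$, Eq.~\ref{eq:ratio} with $j=2$ and Eq.~\ref{eq:mono} give
\[
r_1(p/2)\geq c\,r_2(p)r_3(p)\geq c\,(r_1(p)-2)^2.
\]
If $r_1(p)\geq L$ for a sufficiently large $L$, then $r_1(2^{-n}p)\geq L$ for all $n$. By Eq.~\ref{eq:head}, the sequence $f(2^n/p)$ would be increasing, whereas it tends to zero. So $r_1$ is bounded on $(0,1/2]$, and by continuity on $(0,1]$.

Equation~\ref{eq:head} now shows that $r_2(p)\asymp f(3/p)/f(2/p)$ is bounded too. By Eq.~\ref{eq:ode}, so is $p\,\partial_p\ln r_1=1+r_1-r_2$. Hence $r_1$ changes by a bounded factor whenever $p$ does, and
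\[
Z(p):=\frac{P_p(1)P_p(4)}{P_p(2)^2}\asymp\frac{r_1(p/2)}{r_1(p)}\asymp1.
\]

For the lower bound, suppose that $r_1(u_n)\to0$. Then $u_n\to0$. Fix $L>1$. Uniformly for $p\in[u_n,Lu_n]$, we have $r_1(p)\to0$ and, by Eq.~\ref{eq:ratio} with $j=4$, also $r_4r_5r_6r_7\to0$. Equation~\ref{eq:mono} then implies $r_4(p)\to0$. On this interval,
\[
p\,\partial_p\ln Z=1-r_1+2r_2-r_4\geq1-o(1).
\]
Thus $\liminf_n Z(Lu_n)/Z(u_n)\geq L$. For large $L$ this contradicts $Z\asymp1$. Equation~\ref{eq:doubling} is now proved in both cases.

\paragraph{The second part of (H).}
By Eq.~\ref{eq:doubling}, there is an integer $d\geq1$ with $P(n)\leq C\max(n/s,s/n)^dP(s)$ for all $n,s\geq1$. Also $f(dB)\asymp f(B)$, so the collapse gives $P_p(1)\asymp P_p(d)$. Taking $p=1/s$,
\[
\frac1{es}\sum_{n\leq s}nP(n)\leq P_{1/s}(1)\leq CP_{1/s}(d)
\leq CP(s)\sum_{n\geq1}\Big(1+\frac ns\Big)^{2d}e^{-n/s}\leq CsP(s).
\]
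This proves (H). Finally, p-scaling fails in case (E), because $\lambda/\lambda_p\sim\lambda/\ln(1/p)$ differs from $p$. The proof of Theorem~\ref{thm:class} is complete.\qed

\subsection{Exact collapse}

For $\gamma\in\{0,1\}$ we have $\E Y^{1-\gamma}=1$. Equations~\ref{eq:tilt} and~\ref{eq:rep}, with Lemma~\ref{lem:curves} for $f(x)\propto x^{-\gamma}\theta^x$, then give an exact collapse of the first two families. For the third, $G(z)=1-C(1-z)^\alpha$. Hence $P_p(k)=p^\alpha P(k)$ for $k\geq1$, and we take $F\equiv1$ and $f_p=p^\alpha f$.

Conversely, assume that $w=0$. By Theorem~\ref{thm:class}, either (E) or (H) holds.

\subsubsection{Case (E)}

We keep the notation of Sec.~\ref{sec:light}. Equation~\ref{eq:nu} now says that $T_{q_*}Q(k)$ is exactly proportional to $k^{-\gamma}$. From $\lambda_{p_m}=m\lambda$ we get $q_m-q_*=O(e^{-\lambda m})$. Put $h(n)=n^\gamma Q(n)$. For each fixed $k$, Eq.~\ref{eq:Q} and smoothness in $q$ give
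\[
h(mk)/h(m)=1+O_k(e^{-\lambda m}).
\]
Taking $k=2$, we see that $h_\infty(m)=\lim_nh(2^nm)$ exists, is positive, and equals $h(m)(1+O(e^{-\lambda m}))$. Taking $m=2^n$, we see that $h_\infty(k)=h_\infty(1)$ for every $k$. So $h(n)=C(1+O(e^{-\lambda n}))$.

Insert this into Eq.~\ref{eq:rep} at $q=q_*$. Since $N\geq k$, it follows that $\E Y_{k,q_*}^{1-\gamma}$ equals a constant plus $O(e^{-\lambda k})$. By Eq.~\ref{eq:taylor}, this requires $\gamma\in\{0,1\}$. We thus have
\[
G(1+t)=1+C\sum_{k\geq1}k^{-\gamma}(e^\beta t)^k.
\]
With $\theta=e^{-\lambda}$, this makes $G(z)$ an affine function of $(1-\theta z)^{-1}$ if $\gamma=0$, and of $\ln(1-\theta z)$ if $\gamma=1$. These are the first two families.

\subsubsection{Case (H)}

Put $H(u)=G(1-u)$ and $U(u)=-H'(u)=P_u(1)/u$. Condition (H) gives $sP(s)\geq c/s$, so the mean is infinite. Hence
\begin{equation}\label{eq:U}
U(u)\to\infty\quad\text{and}\quad uU(u)\to0\qquad(u\downarrow0).
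\end{equation}
Moreover, $-uU'(u)/U(u)=r_1(u)=2f(2B(u))/f(B(u))$ is bounded. Therefore $U(v)\sim U(u)$ whenever $v\sim u$.

Consider germs $\varphi$ of real-analytic functions at zero with $\varphi(0)=0$ and $\varphi'(0)>0$. Let $\mathcal G$ consist of those for which, for some $c>0$, the function $H\circ\varphi-cH$ extends analytically from small $u>0$ to a neighbourhood of zero. This is a group under composition.

\begin{lemma}\label{lem:group}
If $\varphi\in\mathcal G$ and $\varphi'(0)=1$, then $\varphi$ is the identity. Consequently $\mathcal G$ is commutative.
\end{lemma}

\begin{proof}
The derivative of $H\circ\varphi-cH$ is bounded near zero and equals $(c-1+o(1))U(u)$. Thus $c=1$. If $\varphi(u)-u\sim au^n$ with $a\neq0$, the mean value theorem gives
\[
H(\varphi(u))-H(u)\sim-au^nU(u).
\]
The left side is analytic, so $U$ is asymptotic to a constant times an integer power of $u$. This contradicts Eq.~\ref{eq:U}. The last assertion follows because every commutator has derivative one at zero.
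\end{proof}

We next construct elements of $\mathcal G$ from the collapse. Let $p,p'\in(0,1)$, and suppose that $b=B(p')/B(p)$ is rational, say $b=a/d$. Exactness gives $P_{p'}(dk)=cP_p(ak)$ for all $k\geq1$. Put $\psi_p(t)=p(1-e^{-B(p)t})$. For $t>0$,
\[
\sum_{k\geq0}P_p(ak)e^{-akB(p)t}=\frac1a\sum_{\omega^a=1}G\big(1-p+p\omega e^{-B(p)t}\big).
\]
The term $\omega=1$ is $H(\psi_p(t))/a$. All other terms are analytic at $t=0$, because $|1-p+p\omega|<1$. The same holds with $(p',d)$ in place of $(p,a)$, and $aB(p)=dB(p')$. It follows that $\mathcal G$ contains
\[
\varphi(u)=\psi_{p'}\circ\psi_p^{-1}(u)=p'\big(1-(1-u/p)^b\big).
\]
At zero, its derivative $\rho$, its logarithmic derivative $L=\varphi''/\varphi'$ and its Schwarzian derivative $S=\varphi'''/\varphi'-\frac32L^2$ are
\[
\rho=\frac{bp'}p,\qquad L=\frac{1-b}{p},\qquad S=\frac{1-b^2}{2p^2}.
\]

Suppose that $B$ is not constant, and fix $p\in(0,1)$. By continuity, we can choose $p'$ in two ways that give distinct rational values $b_1,b_2\neq1$. The resulting germs $\varphi_1,\varphi_2$ are not the identity. By Lemma~\ref{lem:group}, they commute and have $\rho_i\neq1$.

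For $\varphi_1\circ\varphi_2$, the chain rule gives $L=\rho_2L_1+L_2$ and $S=\rho_2^2S_1+S_2$. Commutativity therefore implies
\[
\frac{\rho_1-1}{b_1-1}=\frac{\rho_2-1}{b_2-1}\neq0,\qquad
\frac{\rho_1^2-1}{b_1^2-1}=\frac{\rho_2^2-1}{b_2^2-1}.
\]
So there are $\kappa,\kappa'$ with $\rho_i-1=\kappa(b_i-1)$ and $\rho_i+1=\kappa'(b_i+1)$ for both $i$. Subtracting gives $2=(\kappa'-\kappa)b_i+\kappa'+\kappa$. Since $b_1\neq b_2$, we get $\kappa=\kappa'=1$. Then $\rho_i=b_i$, so $p'=p$ and $b_i=1$, a contradiction.

Hence $B\equiv1$, and we have reached the situation of~\cite{ALW}. Here $P_p(k)/P_p(1)$ does not depend on $p$. By Eq.~\ref{eq:ode} at $p=1$, the quantity $k-r_k(1)$ is a constant $\alpha$, so $(k+1)P(k+1)=(k-\alpha)P(k)$. Positivity gives $\alpha<1$, and summability gives $\alpha>0$. This is the third family, and Theorem~\ref{thm:exact} is proved.\qed

\subsection{The optimal error for power laws}

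Let $P(s)\propto s^{-\gamma}e^{-\lambda s}$, as in part (a) or (c) of Theorem~\ref{thm:optimal}, and put $V_k(q)=\E Y_{k,q}^{1-\gamma}$. The function $y^{1-\gamma}$ is convex or concave, and $Y_{k,q}$ is an average of copies of $Y_{1,q}$. By Jensen's inequality, $V_k(q)$ lies between $1$ and $V_1(q)$. By Eq.~\ref{eq:taylor}, it tends to $1$. Hence
\[
\osc_{k\geq1}\ln V_k(q)=|\ln V_1(q)|,\qquad
V_1(q)=q^{2-\gamma}\sum_{n\geq1}n^{1-\gamma}(1-q)^{n-1}.
\]

For $q'<q$, we can realize $N_{1,q'}$ as a sum of $N_{1,q}$ independent geometric variables with success probability $q'/q$. Then $\E[Y_{1,q'}\mid Y_{1,q}]=Y_{1,q}$. By Jensen's inequality again, $|\ln V_1(q)|$ decreases in $q$, strictly unless $\gamma\in\{0,1\}$. It vanishes at $q=1$. As $q\to0$, the Abelian theorem for power series gives $V_1(q)\to\Gamma(2-\gamma)$ if $\gamma<2$. For $\gamma\geq2$, the displayed series shows that $V_1(q)\to\infty$. Since $W(\gamma,\lambda)=|\ln V_1(1-e^{-\lambda})|$, part (b) follows.

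For the upper bounds, take $f(x)\propto x^{-\gamma}e^{-\lambda x}$. Let $B=\lambda_p/\lambda$ if $\lambda>0$, and $B=1/p$ if $\lambda=0$. By Eqs.~\ref{eq:tilt} and~\ref{eq:rep}, the ratio $P_p(k)/f(Bk)$ equals $V_k(q)$ times a factor independent of $k$. Lemma~\ref{lem:curves} yields the error $\sup_{q>1-e^{-\lambda}}|\ln V_1(q)|$, which is the stated value.

For the lower bounds, consider any ansatz with finite error. If $\lambda>0$, Theorem~\ref{thm:class} forces $B=\lambda_p/\lambda$. If $\lambda=0$, we assume $\inf F=0$. In both cases Eq.~\ref{eq:integer} applies and $\lambda_{p_m}=m\lambda$. With $q_m=1-e^{-\lambda}(1-p_m)$, it reads
\[
|\ln V_k(q_m)-\ln V_1(q_m)|\leq w.
\]
Letting first $k\to\infty$ and then $m\to\infty$ proves Theorem~\ref{thm:optimal}.\qed

\subsection{Poisson branching processes}

Define $f$ by Eq.~\ref{eq:borel}, with real $x$ in place of $s$ and $\Gamma(x+1)$ in place of $s!$. Stirling's formula gives
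\[
f(x)\propto x^{-3/2}h(x)e^{-\lambda x},\qquad e^{-1/(12x)}\leq h(x)\leq1,
\]
where $\lambda=\sigma-1-\ln\sigma$. The curve $f$ is strictly decreasing, because $(\ln\Gamma)'(x+1)>\ln x$.

Take $B=\lambda_p/\lambda$ if $\sigma<1$, and $B=1/p$ if $\sigma=1$. In both cases $B\geq1/q$. For $\sigma<1$ this follows from convexity, since $e^{-\lambda}=1-q+qe^{-\lambda_p}\geq e^{-q\lambda_p}$. By Eqs.~\ref{eq:tilt} and~\ref{eq:rep}, the ratio $P_p(k)/f(Bk)$ is proportional to
\[
R_k=\E\big[Y^{-1/2}h(N)\big]\big/h(Bk).
\]

The function $x^{-1/2}e^{-1/(12x)}$ is convex on $[1,\infty)$, and $\E N=k/q$. Jensen's inequality gives $R_k\geq e^{-q/12}$. In the other direction, $R_k\leq e^{q/12}\,\E Y_{1,q}^{-1/2}$.

Put $\xi_n=\Gamma(n-\frac12)/\Gamma(n)$. Log-convexity of $\Gamma$ gives $\xi_n\geq n^{-1/2}$, and the binomial series gives $\sum_{n\geq1}\xi_n(1-q)^{n-1}=\sqrt{\pi/q}$. Keeping the difference $\xi_1-1=\sqrt\pi-1$ in the first term,
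\[
\E Y_{1,q}^{-1/2}=\sqrt q\sum_{n\geq1}n^{-1/2}(1-q)^{n-1}\leq\sqrt\pi-(\sqrt\pi-1)\sqrt q.
\]
Consequently
\[
\osc_{k\geq1}\ln R_k\leq\ln\sqrt\pi-\big(1-\pi^{-1/2}\big)\sqrt q+\frac q6\leq\ln\sqrt\pi-\frac{\sqrt q}4.
\]
Since $q\geq1-e^{-\lambda}$, Lemma~\ref{lem:curves} gives both upper bounds in Theorem~\ref{thm:branch}.

Finally, let $\sigma=1$ and consider any ansatz with $\inf F=0$. Letting $k\to\infty$ in Eq.~\ref{eq:integer} and using Eqs.~\ref{eq:rep} and~\ref{eq:taylor},
\[
w\geq\Big|\ln\Big(\frac{\sqrt{p_m}}{h(m)}\sum_{n\geq1}n^{-1/2}h(n)(1-p_m)^{n-1}\Big)\Big|.
\]
Since $n^{-1/2}h(n)\sim\xi_n$ and $p_m\to0$, the right side tends to $\ln\sqrt\pi$. This proves Theorem~\ref{thm:branch}.\qed

\end{document}
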